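# Minimum range approach to blind partial separation of bounded sources: A derivative-free proof of discriminacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In blind source separation (BSS), a criterion is well suited to local search only if all its local maxima separate the sources. Vrins and Pham established this property for the minimum range criterion when $P\leqslant K$ bounded sources are extracted at once from $K$ mixtures: the local maximum points are exactly the separating matrices. Their argument computes a Hessian and examines the stationary points associated with each pattern of zeros of the transfer matrix. This note proves the same theorem, under the same assumptions, without computing any derivative. One implication follows from Hadamard's inequality, and the other from the linearity of a minor in each of its rows. The description of the global maxima is obtained as a corollary.

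*Keywords:* Blind source separation; Range; Spurious maxima; Multi-affine map; Cauchy–Binet formula

## 1. Introduction

In the linear model of blind source separation (BSS), one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible real $K\times K$ matrix and the sources $\mathbf S=[S_1,\dots,S_K]^{\mathrm T}$ are independent. Partial separation asks for a $P\times K$ matrix $\mathbf B$, with $1\leqslant P\leqslant K$, such that the components of $\mathbf{BX}$ are non-zero multiples of $P$ different sources. Equivalently, the transfer matrix $\mathbf W=\mathbf{BA}$ must be *non-mixing*: each row has exactly one non-zero entry, and these entries lie in different columns.

Such a matrix is usually sought by maximizing a criterion. The criterion is a *partial contrast* if all its global maximum points give non-mixing transfer matrices, and it is *discriminant* if all its local maximum points do. The second property is the relevant one for an ascent algorithm, which has no means of leaving a local maximum.

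For bounded sources, Vrins and Pham [11, Theorems 2 and 3] showed that $\mathbf B$ locally maximizes the minimum range criterion *if and only if* $\mathbf{BA}$ is non-mixing. We give a short proof of both implications, for every $P\leqslant K$ and arbitrary source ranges. It relies on two textbook facts about determinants, stated in (4) and (6) below, and on no result of [11].

Section 2 reviews the earlier arguments. Section 3 defines the criterion and treats the non-mixing matrices, and Section 4 excludes all other matrices. The proofs are collected in the Appendix.

## 2. Existing discriminacy results and proofs

Discriminacy was first obtained for methods that extract one source at a time: by Delfosse and Loubaton [2] for the kurtosis, and by Vrins, Verleysen and Jutten [12] for the range. For simultaneous extraction, the contrast property of the range criterion is due to Pham, both for $P=K$ [6] and for $P\leqslant K$ [7]. Pham and Vrins [8] proved its discriminacy for $P=K$. Later, Inan, Erdogan and Cruces [5] studied criteria of bounded component analysis, which recover all the sources, and showed that their stationary points are either perfect separators or saddle points.

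The only earlier proof we know for general $P\leqslant K$ is that of [11]. It computes the gradient and the Hessian of $\log\det(\mathbf{WW}^{\mathrm T})$ in terms of the pseudoinverse of $\mathbf W$, and splits the domain according to the positions of the zeros of $\mathbf W$. On each piece, it substitutes the stationarity equations into the Hessian. Two separate second-order expansions then handle the case of more than $P$ non-zero columns and the case of two rows sharing a column. A further expansion gives the converse. None of these steps is needed here.

The tools that replace them have been used in other settings. Lemma 1 below is a vector-valued form of the classical maximum principle for multi-affine functions; on the optimization of such functions over a cube, see Rosenberg [9]. Ebrahimi, Straszak and Vishnoi [3] move each column of a matrix along its own segment, and round the columns to vertices without decreasing the volume they span. We use the same kind of deformation. Dean, Wootters and Goldsmith [1] use multilinearity to place the strict optima of a square blind decoding problem at vertices. Statements of this kind do not exclude non-strict local maxima, as discriminacy requires. Finally, combining Hadamard's inequality with a comparison of norms is a standard way of proving global optimality in BSS; see for instance Erdogan [4]. We use a weighted, local version of that argument.

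## 3. The minimum range criterion and its non-mixing maxima

The range $R(Y)$ of a bounded random variable $Y$ is the length of the smallest closed interval containing its support. We assume that
$$0<r_j\doteq R(S_j)<\infty,\qquad j=1,\dots,K.$$
We also take the sources to have unit variance. This only rescales the columns of $\mathbf A$, and does not affect whether $\mathbf{BA}$ is non-mixing.

Let $\mathscr M^{P\times K}$ be the open set of real $P\times K$ matrices of rank $P$, and $\mathscr W^{P\times K}$ its subset of non-mixing matrices. The criterion of [11] is
$$C(\mathbf B)\doteq\frac12\log\det(\mathbf B\boldsymbol\Sigma_{\mathbf X}\mathbf B^{\mathrm T})-\sum_{i=1}^P\log R(\mathbf b_i\mathbf X),\qquad \mathbf B\in\mathscr M^{P\times K},\tag{1}$$
where $\mathbf b_i$ is row $i$ of $\mathbf B$ and $\boldsymbol\Sigma_{\mathbf X}=\mathbf{AA}^{\mathrm T}$ is the covariance matrix of $\mathbf X$.

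By independence, the support of $\mathbf S$ is the product of the supports of the $S_j$. Hence, for any row vector $\mathbf w$,
$$R(\mathbf{wS})=\rho(\mathbf w)\doteq\sum_{j=1}^K r_j|w_j|.\tag{2}$$
Writing $\mathbf w_i$ for the rows of $\mathbf W=\mathbf{BA}$, we get
$$C(\mathbf B)=\tilde C(\mathbf W)\doteq\frac12\log\det(\mathbf{WW}^{\mathrm T})-\sum_{i=1}^P\log\rho(\mathbf w_i).\tag{3}$$
The map $\mathbf B\mapsto\mathbf{BA}$ is a homeomorphism of $\mathscr M^{P\times K}$, so it suffices to study $\tilde C$.

Let $\|\cdot\|$ denote the Euclidean norm. Hadamard's inequality (see, e.g., [10]) states that
$$\det(\mathbf{WW}^{\mathrm T})\leqslant\prod_{i=1}^P\|\mathbf w_i\|^2.\tag{4}$$
It gives the first half of the result, together with an explicit neighborhood.

**Theorem 1** (*Non-mixing matrices are local maxima*). *Let $\mathbf V\in\mathscr W^{P\times K}$ have its non-zero entries at the positions $(i,j(i))$. Then*
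$$\tilde C(\mathbf W)\leqslant\tilde C(\mathbf V)=-\sum_{i=1}^P\log r_{j(i)}$$
*for every $\mathbf W\in\mathscr M^{P\times K}$ such that*
$$\frac{|W_{ik}|}{r_k}\leqslant\frac{|W_{ij(i)}|}{r_{j(i)}}\qquad\text{for all } i \text{ and all } k\neq j(i).\tag{5}$$
*In particular, $\mathbf V$ is a local maximum point of $\tilde C$.*

## 4. Discriminacy property via the minors of the transfer matrix

Let $\mathbf m(\mathbf W)$ be the vector of all $P\times P$ minors of $\mathbf W$, indexed by the sets of $P$ columns. It is linear in each row of $\mathbf W$, and it is non-zero exactly when $\mathbf W$ has rank $P$. The Cauchy–Binet formula (see, e.g., [10]) states that
$$\det(\mathbf{WW}^{\mathrm T})=\|\mathbf m(\mathbf W)\|^2.\tag{6}$$

If each row $\mathbf w_i$ moves along a line with its own parameter $t_i$, the vector of minors is therefore a *multi-affine* function of $\mathbf t=(t_1,\dots,t_P)$. That is, it has the form
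$$F(\mathbf t)=\sum_{I\subseteq\{1,\dots,P\}}\mathbf c_I\prod_{i\in I}t_i\tag{7}$$
for some constant vectors $\mathbf c_I$.

**Lemma 1.** *If $F:\mathbb R^P\to\mathbb R^N$ is multi-affine and $\|F\|$ has a local maximum at the origin, then $F$ is constant on $\mathbb R^P$.*

We apply the lemma by moving each output towards one of the sources it contains, while keeping its range fixed. At a local maximum, the minors must then stay the same until every output is a pure source, whichever sources were picked. But the minors of the final matrix reveal the set of sources that were picked. So there was only one possible choice, which gives the main result.

**Theorem 2** (*Discriminacy of $C$*; Vrins and Pham [11]). *A matrix $\mathbf B\in\mathscr M^{P\times K}$ is a local maximum point of $C$, strict or not, if and only if $\mathbf{BA}\in\mathscr W^{P\times K}$.*

The contrast property, which [11] takes from [7], is a consequence.

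**Corollary 1** (*Global maximum points*). *The criterion $C$ attains its global maximum exactly at the matrices $\mathbf B$ for which $\mathbf{BA}$ is non-mixing and extracts $P$ sources with the smallest ranges $r_j$, ties being broken arbitrarily.*

**Remark 1.** The rows must be allowed to move together. Take $P=K=2$, $r_1=r_2$ and
$$\mathbf W(\mathbf t)=\begin{bmatrix}1+t_1&1-t_1\\1+t_2&-(1-t_2)\end{bmatrix},\qquad |t_1|,|t_2|<1.$$
No change of a single row of $\mathbf W(\mathbf 0)$ increases $\tilde C$, because a new row $(a,b)$ gives a determinant of modulus at most $|a|+|b|$. However, the output ranges do not depend on $\mathbf t$, while $|\det\mathbf W(\mathbf t)|=2(1-t_1t_2)$. The criterion thus increases whenever $t_1t_2<0$. Lemma 1 covers such joint moves and single-row moves alike, so no distinction of cases arises.

## 5. Conclusion

We have reproved that, for bounded sources, maximizing the minimum range criterion locally is equivalent to extracting $P\leqslant K$ distinct sources. Non-mixing matrices are local maxima by an inequality valid on an explicit neighborhood. Conversely, at a local maximum every choice of one non-zero entry per row leads to the same vector of minors, and this forces the transfer matrix to be non-mixing. As in [11], the result concerns the exact range and not its finite-sample estimates.

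## Appendix

**Proof of Theorem 1.** The matrix $\mathbf{VV}^{\mathrm T}$ is diagonal with entries $V_{ij(i)}^2$, and $\rho(\mathbf v_i)=r_{j(i)}|V_{ij(i)}|$. This gives the value of $\tilde C(\mathbf V)$. If $\mathbf W$ satisfies (5), then
$$\|\mathbf w_i\|^2=\sum_{k=1}^K\frac{|W_{ik}|}{r_k}\,r_k|W_{ik}|\leqslant\frac{|W_{ij(i)}|}{r_{j(i)}}\,\rho(\mathbf w_i)\leqslant\frac{\rho(\mathbf w_i)^2}{r_{j(i)}^2}.$$
By (3) and (4), it follows that $\tilde C(\mathbf W)\leqslant-\sum_i\log r_{j(i)}$. The inequalities (5) are strict at $\mathbf V$, so they hold on a neighborhood of $\mathbf V$. $\square$

**Proof of Lemma 1.** Suppose that $F$ is not constant. In (7), choose a non-empty set $I$ of least cardinality with $\mathbf c_I\neq\mathbf 0$. For $\varepsilon>0$, put $t_i=\pm\varepsilon$ if $i\in I$ and $t_i=0$ otherwise. By the minimality of $I$,
$$F(\mathbf t)=F(\mathbf 0)\pm\varepsilon^{|I|}\mathbf c_I,$$
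and either sign can be obtained. Choose it so that $\pm\langle F(\mathbf 0),\mathbf c_I\rangle\geqslant0$. Then $\|F(\mathbf t)\|>\|F(\mathbf 0)\|$ for every $\varepsilon>0$, a contradiction. $\square$

**Proof of Theorem 2.** Sufficiency is Theorem 1. Conversely, let $\mathbf W\in\mathscr M^{P\times K}$ be a local maximum point of $\tilde C$. Fix a set $J$ of $P$ columns on which the minor of $\mathbf W$ is non-zero.

In each row $i$, choose *any* index $j(i)$ with $W_{ij(i)}\neq0$. Let $\mathbf V$ be the matrix with rows
$$\mathbf v_i=\operatorname{sign}(W_{ij(i)})\,\frac{\rho(\mathbf w_i)}{r_{j(i)}}\,\mathbf e_{j(i)},$$
where $\mathbf e_j$ is the $j$th unit row vector, so that $\rho(\mathbf v_i)=\rho(\mathbf w_i)$. For $\mathbf t\in\mathbb R^P$, let $\mathbf W(\mathbf t)$ be the matrix with rows $(1-t_i)\mathbf w_i+t_i\mathbf v_i$.

For $\mathbf t$ near the origin, with the $t_i$ of either sign, $\mathbf W(\mathbf t)$ has rank $P$ and has the same zeros and the same signs as $\mathbf W$. The absolute values in (2) then act linearly, and
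$$\rho\big((1-t_i)\mathbf w_i+t_i\mathbf v_i\big)=(1-t_i)\rho(\mathbf w_i)+t_i\rho(\mathbf v_i)=\rho(\mathbf w_i).$$
By (3) and (6), the norm of the multi-affine map $\mathbf t\mapsto\mathbf m(\mathbf W(\mathbf t))$ therefore has a local maximum at the origin. By Lemma 1 this map is constant, and taking $\mathbf t=(1,\dots,1)$ gives
$$\mathbf m(\mathbf V)=\mathbf m(\mathbf W).$$

In particular, the minor of $\mathbf V$ on $J$ is non-zero. The only non-zero columns of $\mathbf V$ are $j(1),\dots,j(P)$, and $J$ has $P$ elements. So these indices are distinct and
$$\{j(1),\dots,j(P)\}=J.$$
This holds for every choice of the indices. If some row $i$ of $\mathbf W$ had two non-zero entries, changing $j(i)$ alone would change the left-hand side, which is impossible. Thus each row of $\mathbf W$ has exactly one non-zero entry, and these entries lie in distinct columns. $\square$

**Proof of Corollary 1.** On the compact set of $P\times K$ matrices with $\rho(\mathbf w_1)=\dots=\rho(\mathbf w_P)=1$, the continuous function $\det(\mathbf{WW}^{\mathrm T})$ attains a positive maximum, necessarily at a matrix of rank $P$. Since $\tilde C$ is unchanged when rows are rescaled, it attains a global maximum on $\mathscr M^{P\times K}$. By Theorem 2, every global maximum point is non-mixing. At a non-mixing matrix the value is $-\sum_i\log r_{j(i)}$, which is largest exactly when the distinct indices $j(i)$ select $P$ smallest ranges. $\square$
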